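# ON THE NEAREST NEIGHBOR ERROR OF THE BEST FITTED QUADRATIC METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimated error of the nearest neighbor rule is minimized over all quadratic (Mahalanobis) metrics on $R^d$, and the limit of the minimum is studied. The observations have a fixed number of informative coordinates, distributed as a bounded signal plus Gaussian noise, and a growing number of independent Gaussian coordinates. Sample sizes are polynomial in $d$, with $N\ge d^2$ test points and at least $d^{1+a}$ reference points, $a>0$. If $d^2\log\log d/(4N)\to c$, the minimum hold-out error converges to $D(c)$, the distortion-rate function of the class given the observation. The minimum leave-one-out error lies asymptotically between $D(2c)$ and $D(c)$. In particular, the hold-out capacity of a quadratic metric is asymptotically $\frac14d^2\log_2\log d$ random labels, and at $c=0$ both minima converge to the Bayes error.

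**Key Words**

Nearest neighbor error. Metric learning. Capacity. Rate distortion.

## I. Introduction and Summary

Jones [1] stops a discriminant expansion when its scatter reaches a level computed from the leave-one-out nearest neighbor error. To improve that estimate he suggests adapting the distance to the data, as with the quadratic metric of [2]. The most direct way to do this is to choose the metric with the smallest estimated error. A smoothed version of this choice is now a standard method of metric learning [3]. We ask what the minimum estimates, and how much data it needs.

For the high-dimensional Gaussian model of II, the minimum hold-out error tends to

$$D(c),\qquad c=\lim\frac{d^2\log\log d}{4N}.$$

The metrics thus act as an optimal source code of $\frac14d^2\log\log d$ nats for the test labels. No bound on norm, condition number or margin is imposed. Within this model there are three consequences.

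1. Nearly all of $N$ fair random labels can be fitted if $N$ is below $\frac14d^2\log_2\log d$ by a fixed factor. A positive fraction cannot be fitted if $N$ is above it by a fixed factor.
2. If $N\gg d^2\log\log d$, the minimum estimates the Bayes error, and the single nearest neighbor rule with the fitted metric attains it. The Bayes error is in general smaller than the limiting nearest neighbor error.
3. If $N$ is of order $d^2\log\log d$, the fitted rule is inconsistent, provided that the Bayes error is positive and the posterior probability is almost never $1/2$.

For the leave-one-out minimum we prove the same upper bound, and a lower bound that loses a factor of two in $c$.

The model is described in II. In III we bound the number of essentially different nearest neighbor assignments, using an inequality for electrical networks to handle ill-conditioned metrics. Metrics attaining the bound are constructed in IV. Consistency and an application to detection are treated in V.

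## II. Background: Quadratic Metrics, Error Estimates and the Distortion-Rate Function

Fix $k$ and a random pair $(U,Y)$ in $R^k\times\{0,1\}$. Assume that $U$ is the sum of a bounded random vector (possibly zero) and an independent standard normal vector. The posterior $\eta(u)=P(Y=1\mid U=u)$ may be any measurable function. The observation is

$$X=(U,W)\in R^d,$$

where $W$ is standard normal and independent of $(U,Y)$. Thus $X=S+G$, with $S$ bounded and $G$ an independent standard normal vector. Our results are unchanged by a nonsingular affine transformation of $X$.

A positive definite matrix $A$ defines the squared distance $(x-x')^tA(x-x')$. Given independent copies $(X_i,Y_i)$ of $(X,Y)$, we consider two error estimates.

*The H method.* Each of $N$ test points receives the class of the nearest of $M$ separate reference points.

*The L method.* Each of $N$ points receives the class of the nearest of the others. All points are then both test and reference points.

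A tie counts as an error. Let $\hat\epsilon_H$ and $\hat\epsilon_L$ be the error rates minimized over $A$. Almost surely ties occur only for $A$ in finitely many hyperplanes, so the minima are attained without ties. For $A$ without ties, the list of indices of the nearest neighbors of the test points is called an *assignment*.

Throughout, $d\to\infty$ and, for fixed $a,b>0$,

$$(1)\qquad d^2\le N\le d^b,\qquad d^{1+a}\le M\le d^b,\qquad \frac{d^2\log\log d}{4N}\to c\in[0,\infty].$$

Put $\eta_*=\min(\eta,1-\eta)$. The Bayes error is $\epsilon_*=E\eta_*(U)$. The limiting nearest neighbor error [4], [1] is $\epsilon_\infty=2E[\eta(1-\eta)]$. It exceeds $\epsilon_*$ unless $\eta\in\{0,\frac12,1\}$ almost surely.

Let $h$ be the binary entropy in nats. For $0<\theta<\frac12$ set

$$(2)\qquad c_\theta=E\,(h(\eta_*)-h(\theta))_+,\qquad D_\theta=E\min(\eta_*,\theta).$$

Define $D(c_\theta)=D_\theta$, with $D(0)=\epsilon_*$ and $D(c)=0$ for $c\ge Eh(\eta)$. This continuous function is the conditional distortion-rate function of $Y$ given $U$ [5]. If $c>0$ and $\epsilon_*>0$, then $D(c)<\epsilon_*$.

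A metric has $p=d(d+1)/2$ parameters, and every comparison of two distances is linear in them. Cover's counting theorem [6] therefore allows at most $\exp(O(d^2\log d))$ assignments. Data-based nearest neighbor rules are discussed in [7, Ch. 26]. Verma and Branson [8] give sample complexity bounds for metric learning, but for norm-bounded metrics and Lipschitz or margin criteria. The distortion-rate function appears for certain perceptrons in the replica calculation of [9]. We know of no earlier determination of the order $d^2\log\log d$ or of its constant.

We use Gaussian concentration, Gordon's singular value bounds, and the Hanson–Wright and bounded differences inequalities [10]. We also quote five results.

(a) [11] If finitely many vectors $y_e$ span $R^d$, there are probability weights $\mu_e$ such that $\Sigma_0=\sum\mu_ey_ey_e^t$ is nonsingular and $y_e^t\Sigma_0^{-1}y_e\le d$ for all $e$.

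(b) [12] A finite sum $\Sigma_0$ of positive semidefinite rank one $d\times d$ matrices has a nonnegative reweighting $\Sigma_1$, with at most $4d$ terms, such that $\Sigma_0\preceq\Sigma_1\preceq9\Sigma_0$.

(c) [13] A nonzero polynomial $f$ of degree at most $q$ in independent standard normal variables satisfies $P(|f|\le t\|f\|_2)\le Cqt^{1/q}$, with $C$ absolute.

(d) [14, Theorem 4.2.1] If $\zeta_j$ are jointly normal and standardized, with correlations $|r_{jl}|<1$, then

$$\Big|P(\zeta_j\le t_j\text{ for all }j)-\prod\Phi(t_j)\Big|\le\sum_{j<l}\frac{|r_{jl}|}{\sqrt{1-r_{jl}^2}}\exp\Big(-\frac{t_j^2+t_l^2}{2(1+|r_{jl}|)}\Big).$$

(e) [15, §§4.1–4.2] In a finite connected electrical network, send a unit current from a vertex $l$ to a grounded set $T$. The current through an oriented edge is the expected net number of its crossings by the loop erasure of the network random walk from $l$ to $T$.

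Below, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ do not depend on $d$, which is taken large.

## III. A Covering Theorem for Nearest Neighbor Assignments

A polytope with polynomially many faces has Gaussian surface area $O(\sqrt{\log d})$ (Nazarov; see [16]). This suggests that each parameter of $A$ matters only to precision $(\log d)^{-1/2}$. However, the boundaries of a whole nearest neighbor partition can have far greater area, as when the cells are thin parallel slabs. We show that the excess is confined to few directions.

Let $X_1,\dots,X_n$ be all the sample points. For a pair $e=\{j,l\}$ put $v_e=X_j-X_l$, with either sign. Let $r=\lceil\log^2d\rceil$.

**Lemma 1** With probability tending to one, the $v_e$ span $R^d$, every $\|X_j\|\le2\sqrt d$, and the following holds. For every $d\times d$ matrix $B$ with $\|B\|_F=1$ and $\|B\|^2\le1/r$, there is a nonempty set $V_0$ of at most $80d$ indices such that

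$$\|BX_j\|\le2,\qquad \|B(X_j-X_l)\|\ge\tfrac13\qquad(j\notin V_0,\ l\ne j).$$

**Proof** The first two assertions are standard. Let $Z$ be a standard normal $16d\times d$ matrix. The infimum and supremum of $\|ZB^t\|_F$ over the stated $B$ are $r^{-1/2}$-Lipschitz functions of $Z$. Their means lie in $[3\sqrt d,5\sqrt d]$ by Gordon's bounds. So both lie in $[2\sqrt d,6\sqrt d]$, except with probability $2e^{-rd/2}$.

Apply this to every choice of $16d$ rows $G_j$, and to every choice of $16d$ rows $(G_j-G_l)/\sqrt2$ from disjoint pairs. There are only $e^{O(d\log d)}$ choices.

It follows that for each $B$, fewer than $16d$ indices have $\|BG_j\|>3/2$. Also, a maximal matching of pairs with $\|B(G_j-G_l)\|<2^{-1/2}$ covers fewer than $32d$ indices. Two unmatched indices are at distance at least $2^{-1/2}$ in this sense, so each matched index has at most one unmatched index at distance below $2^{-3/2}$. Hence fewer than $64d$ indices have any other index at distance below $2^{-3/2}$. Finally, $\|BS_j\|=o(1)$ uniformly. ∎

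For vectors $y_j$, $j\in V$, and nonnegative weights $\kappa_e$ on pairs, write $y_e=y_j-y_l$ and

$$\Psi(y)=\sum_{j\in V}\Big\|\sum_{l\in V}\kappa_{jl}(y_j-y_l)\Big\|.$$

**Lemma 2** We have $\sum_e\kappa_e\|y_e\|\le|V|\Psi(y)$. Further, let $T\subset V$ contain one fixed index, and each other index independently with probability $1/K$. Let $P_T$ be the orthogonal projection whose kernel is the span of $\{y_t:t\in T\}$. Then

$$E\sum_e\kappa_e\|P_Ty_e\|\le K\Psi(y).$$

**Proof** By continuity assume that all the weights are positive, and regard them as conductances. For any nonempty $T$, let $y^0$ be the harmonic extension of the values of $y$ on $T$. Let $g_l$ be the voltage of a unit current from $l$ to the grounded set $T$. Then

$$y_j-y^0_j=\sum_{l\notin T}g_l(j)\sum_i\kappa_{li}(y_l-y_i),$$

since both sides vanish on $T$ and have the same Laplacian elsewhere.

By (e), $\sum_{\{j,j'\}}\kappa_{jj'}|g_l(j)-g_l(j')|$ is at most the expected length of the loop-erased walk. This is at most the expected number $n_l(T)$ of distinct vertices visited before the walk reaches $T$. Thus

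$$\sum_e\kappa_e\|y_e-y^0_e\|\le\sum_l n_l(T)\Big\|\sum_i\kappa_{li}(y_l-y_i)\Big\|.$$

If $T$ is a single point, then $y^0$ is constant and $n_l(T)\le|V|$. This gives the first claim.

For the second, note that $P_Ty^0_j=0$. The first $i$ distinct vertices of the unstopped walk all miss the random set $T$ with probability at most $(1-1/K)^i$. Hence $E\,n_l(T)\le K$. ∎

**Lemma 3** On the event of Lemma 1, for every symmetric $A$ there is a symmetric $R$ with $I/(2n)\preceq R\preceq I$ and $\det R\ge e^{-Cd}$ such that, for all nonnegative weights,

$$(3)\qquad\sum_e\kappa_e\|RAv_e\|\le20\Psi,\qquad\Psi=\Psi(AX_1,\dots,AX_n).$$

**Proof** We first find an orthogonal projection $\Pi$ with kernel of dimension at most $r^2$, and a nonempty set $V_0$ of at most $80d$ indices, such that for all weights

$$(4)\qquad\sum_{e\not\subset V_0}\kappa_e\|\Pi Av_e\|\le9\Psi.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and put $\tau_i^2=\sum_{j\ge i}\sigma_j^2$.

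*Case 1: $\sigma_i^2\le\tau_i^2/r$ for some $i\le r^2$.* Let $\Pi$ remove the first $i-1$ singular directions. If $\tau_i=0$, then (4) is trivial. Otherwise take $V_0$ from Lemma 1 with $B=\Pi A/\tau_i$.

Let $\psi$ be the nearest point map onto the ball of radius 3. It is monotone: $(\psi(y)-\psi(y'))\cdot(y-y')\ge0$. If $\|y\|\le2$ and $\|y-y'\|\ge\frac13$, then $\psi$ fixes the initial piece of length $\frac13$ of the segment from $y$ to $y'$. Monotonicity on the rest of the segment shows that the inner product is then at least $\frac13\|y-y'\|$. Therefore

$$\tfrac13\sum_{e\not\subset V_0}\kappa_e\|\Pi Av_e\|\le\sum_j\psi(BX_j)\cdot\sum_l\kappa_{jl}\Pi A(X_j-X_l)\le3\Psi.$$

*Case 2: there is no such $i$.* Then $\tau_{i+1}^2\le(1-1/r)\tau_i^2$ for $i\le r^2$, so $\tau_{r^2+1}^2\le re^{1-r}\sigma_r^2$. Let $\Pi$ remove the first $r^2$ singular directions. Take $V_0$ from Lemma 1 with $B$ equal to $r^{-1/2}$ times the projection onto the first $r$ directions. For $e\not\subset V_0$ we have $\|Av_e\|\ge\sigma_r\sqrt r/3$, and so

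$$\|\Pi Av_e\|\le4\sqrt d\,\tau_{r^2+1}\le\|Av_e\|/n.$$

The first part of Lemma 2 gives (4).

In either case, apply the second part of Lemma 2 to $y_j=\Pi AX_j$, $j\in V_0$. By (4), $\Psi(y)\le10\Psi$. Each $P_T\Pi$ is an orthogonal projection. Its mean $\Pi_K$ does not depend on the weights, and

$$\sum_e\kappa_e\|\Pi_KAv_e\|\le19K\Psi,\qquad\operatorname{tr}(I-\Pi_K)\le r^2+1+80d/K.$$

Set

$$R=\frac I{2n}+\sum_{i\ge1}4^{-i}\Pi_{2^i}.$$

Summing gives (3). By the trace bound, at most $2(r^2+1+80d\,2^{-i})$ eigenvalues of $R$ are below $4^{-i}/2$. Hence

$$-\log\det R=\int_0^{\log2n}\#\{\text{eigenvalues}<e^{-t}\}\,dt\le Cd.\qquad∎$$

We next surround each $A$ by a Gaussian distribution on which nearest neighbors seldom change. Put

$$\Omega=\exp(2d^5),\qquad\delta=(\log d)^{-1/2}(\log\log d)^{-1}.$$

For a nonempty index set $V$ and $\xi\in R^n$, let $J^V_A(x,\xi)$ be the first $j\in V$ maximizing $\xi_j-(x-X_j)^tA(x-X_j)$. Let $m_V(A',A'')$ be the probability that $J^V_{A'}\ne J^V_{A''}$ at a new observation $X$ and an independent standard normal $\xi$.

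**Lemma 4** There is a nonrandom set $\mathcal D$, with $\log|\mathcal D|\le Cd^2$, indexing probability measures $P_\nu$ on the symmetric matrices with the following properties. Each $P_\nu$ depends on the sample only through a nonrandom list of at most $8d$ of its points. On the event of Lemma 1, every symmetric $A$ with $\|A\|\le\Omega$ is the mean of a Gaussian measure $Q_A$ such that

$$(5)\qquad \mathrm{KL}(Q_A\|P_\nu)\le p\log(1/\delta)+Cd^2\quad\text{for some }\nu,$$

$$(6)\qquad\iint m_V\,dQ_A\,dQ_A\le C/\log\log d\quad\text{for every }V.$$

**Proof** *Two auxiliary matrices.* Take $R$ from Lemma 3 and put $\rho_e=1+\|RAv_e\|$. Apply (a) to the vectors $v_e/\rho_e$. The resulting matrix satisfies $\|RA\Sigma_0^{1/2}\|_F\le1$ and has trace at most $16d$.

Apply (b), and write the result as $\sum t_ev_ev_e^t/\|v_e\|^2$ with at most $4d$ terms. Round each $t_e$ up to the form $2^i/(d\Omega^2)$, $i\ge0$. This gives a matrix $\Sigma$ with

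$$(7)\qquad v_e^t\Sigma^{-1}v_e\le d\rho_e^2\ \text{ for all }e,\qquad\|RA\Sigma^{1/2}\|_F^2\le22.$$

The pairs and rounded weights can be chosen in $e^{O(d\log d)}$ ways.

Next write $R=O\operatorname{diag}(r_i)O^t$ and let $\Theta=\operatorname{diag}\lceil1/r_i\rceil$. There are at most $(2n)^d$ possibilities for $\Theta$, and $\det\Theta\le e^{Cd}$. The convex body $\{Z\Theta:\|Z\|\le1\}$ contains the operator norm unit ball and has $(\det\Theta)^d$ times its volume. It therefore has a $\frac12$-net of size at most $5^{d^2}(\det\Theta)^d$.

Let $\Gamma$ be twice a net point within $\frac12$ of $O\Theta$. Then $\Gamma=2O\Theta(I+Z)$ with $\|Z\|\le\frac12$, so

$$(8)\qquad\|\Gamma^{-1}w\|\le\|Rw\|\le\|w\|\ \text{ for all }w,\qquad|\det\Gamma|\le e^{Cd}.$$

An index $\nu$ records $\Gamma$, the pairs and their weights.

*The measures.* On the symmetric matrices, let $P_\nu$ have density proportional to

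$$\exp\big(-\tfrac12d^2\|\Gamma^{-1}Z\Sigma^{1/2}\|_F^2\big).$$

For an index that gives a singular $\Sigma$, use any fixed measure. Let $Q_A$ be the law of $A+\Delta$, where the symmetric matrix $\Delta$ has density proportional to

$$\exp\big(-\tfrac12d^2\delta^{-2}\|\Delta\Sigma^{1/2}\|_F^2\big).$$

The eigenvalues of the first quadratic form relative to the second are $\delta^2\lambda_1,\dots,\delta^2\lambda_p$, where the $\lambda_i$ are the eigenvalues of a compression of $(\Gamma\Gamma^t)^{-1}\otimes I$. By (8) and interlacing, $\lambda_i\le1$ and $\prod\lambda_i\ge|\det\Gamma|^{-2d}$. The formula for Gaussian relative entropy, with (7), gives

$$\mathrm{KL}(Q_A\|P_\nu)\le11d^2+p\log(1/\delta)+d\log|\det\Gamma|.$$

This proves (5).

The matrix $\Delta$ is $(\delta/d)Z\Sigma^{-1/2}$ conditioned to be symmetric, where $Z$ has independent standard normal entries. Such conditioning reduces variances. So by (7),

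$$(9)\qquad\operatorname{Var}(y^t\Delta v_e)\le\delta^2\rho_e^2\|y\|^2/d.$$

In particular $\|\Delta v_e\|\le2\delta\rho_e$ for all $e$, except with probability $n^2e^{-d/2}$.

*The density of ties.* Fix $V$ and a symmetric $A'$, and put $a_j=-(X-X_j)^tA'(X-X_j)$. With $\phi=\Phi'$, define

$$\gamma_{jl}=\int\phi(s-a_j)\phi(s-a_l)\prod_{i\in V\setminus\{j,l\}}\Phi(s-a_i)\,ds,\qquad\kappa_{jl}=E_X\gamma_{jl}.$$

Pairs not contained in $V$ get weight zero. Write $J=J^V_{A'}(X,\xi)$. The differential of $P_\xi(J=j)$ is $\sum_l\gamma_{jl}(da_j-da_l)$. Gaussian integration by parts therefore gives

$$E[G1_{J=j}]=2\sum_l\kappa_{jl}A'(X_j-X_l),\qquad E[\xi_j1_{J=j}]=\sum_l\kappa_{jl}.$$

Put $\ell=\sqrt{2\log n}$. We have $E\xi_J\le\ell$, and $E[G\cdot w_J]\le\ell$ for any fixed unit vectors $w_j$. Consequently

$$\Psi(A'X_1,\dots,A'X_n)\le\ell/2,\qquad\sum_e\kappa_e\le\ell/2.$$

Call $A'$ *close* if $\|(A'-A)v_e\|\le3\delta\rho_e$ for all $e$. For close $A'$, (3) yields

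$$\sum\kappa_e\rho_e\le\ell/2+20\Big(\ell/2+6\delta\sum\kappa_e\rho_e\Big).$$

Since $\delta\to0$, it follows that

$$(10)\qquad\sum\kappa_e\rho_e\le22\ell.$$

*Interpolation.* We use the Maurey–Pisier rotation [17]. Let $\Delta,\Delta'$ be independent, and put $A_t=A+\Delta\cos t+\Delta'\sin t$ for $0\le t\le\pi/2$. For each $t$, the derivative $\dot A_t$ is independent of $A_t$ and has the law of $\Delta$. Except with probability exponentially small in $d$, every $A_t$ is close and $\|X\|\le2\sqrt d$.

If the maximizing index differs at the two ends of the path, then two indices tie for the maximum at some $t$. By the one-dimensional area formula in $\xi_j$, the mean over $\xi$ of the number of such times for $e=\{j,l\}$ is

$$\int_0^{\pi/2}\gamma_{jl}\,\big|(2X-X_j-X_l)^t\dot A_tv_e\big|\,dt,$$

where $\gamma_{jl}$ is evaluated at $A_t$. Insert the indicator that $A_t$ is close and $\|X\|\le2\sqrt d$. By (9), the mean of the absolute value over $\dot A_t$ is at most $8\delta\rho_e$. Now average over $X$, sum over $e$ and use (10). The total is at most $C\delta\ell$, which proves (6). ∎

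The passage from Gaussian measures to their centers in the next proof adapts a PAC-Bayes argument of Langford and Shawe-Taylor [18].

**Theorem 1** Assume the model of II and (1), with $c<\infty$. For either method, with probability tending to one, there is a collection of at most

$$\exp\big((\tfrac14+o(1))\,d^2\log\log d\big)$$

assignments such that every assignment agrees with one of them at all but $o(N)$ test points. The $o$ terms are nonrandom.

**Proof** *Representatives.* Every assignment is realized by a symmetric $A$ for which each nearest neighbor wins by a margin of at least $d$. These conditions are linear inequalities in the $p$ entries of $A$. They have a solution obtained by solving a nonsingular square subsystem of equalities and setting the other entries to zero. This solution need not be positive definite.

There are $e^{O(d^2\log d)}$ possible determinants of such subsystems. Each is a homogeneous integer polynomial of degree at most $2p$ in the data. Given the $S_j$, a nonzero polynomial of this kind has Gaussian $L_2$ norm at least one, as its highest Hermite coefficients show. By (c), with probability tending to one all the nonzero determinants exceed $e^{-d^5}$ in absolute value. Cramer's rule then gives every assignment a representative with $\|A\|\le\Omega$.

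Attach an independent standard normal vector $\xi^{(i)}$ to each test point. Let $J_i(A')$ be its maximizing index with this noise, among the neighbors that the method permits. With probability tending to one all the noise coordinates are smaller than $d/2$ in absolute value. Then $J(A)$ is the original assignment for every representative $A$.

*Disagreement on the sample.* Let $\mathcal I$ be a set of test indices and $V$ a disjoint set of reference indices. Let $f(A',A'')$ count the $i\in\mathcal I$, outside the list of $\nu$, at which $J^V_{A'}$ and $J^V_{A''}$ differ. Condition on the points in $V$ and in that list. The binomial moment generating function gives

$$E\iint\exp\big(\lambda f-e^\lambda Nm_V\big)\,dP_\nu\,dP_\nu\le1.$$

Take $e^\lambda=\log\log d$. For the H method use the given split $(\mathcal I,V)$. For the L method use every split of the sample into two nonempty sets. With probability at least $1-1/d$, all these integrals are at most $d\,2^N|\mathcal D|$.

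The variational inequality for relative entropy, with (5) and (6), now gives for every representative $A$ and its index $\nu$

$$\lambda\iint f\,dQ_A\,dQ_A\le CN+2p\log(1/\delta)+Cd^2=O(N).$$

Here we used $c<\infty$. The omitted list has $O(d)$ points, and $\lambda\to\infty$. So the mean number of disagreements in $\mathcal I$ is $o(N)$, uniformly in $A$ and in the split.

For the L method, suppose $J_i(A')=j\ne l=J_i(A'')$. A uniformly random split has $i\in\mathcal I$ and $j,l\in V$ with probability $1/8$, and it then records this disagreement. For both methods we conclude that, uniformly in $A$,

$$(11)\qquad\sum_i(Q_A\otimes Q_A)\{J_i(A')\ne J_i(A'')\}=o(N).$$

*Return to the center.* For $j\ne J_i(A)$, the matrices for which $j$ is a maximizer at test point $i$ form a closed convex set that misses $A$. Hence $q_{ij}=Q_A\{J_i=j\}\le\frac12$, and

$$Q_A\{J_i\ne J_i(A)\}\le2\sum_jq_{ij}(1-q_{ij}).$$

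By (11) and Markov's inequality there is a sequence $\varepsilon_d\to0$ for which the set

$$\mathcal E_A=\{A':J(A')\text{ differs from }J(A)\text{ in at most }\varepsilon_dN\text{ places}\}$$

has $Q_A$-measure at least $1-\varepsilon_d$.

Let $\bar P$ be the average of the $P_\nu$. By (5) and the bound on $|\mathcal D|$,

$$(1-\varepsilon_d)\log\frac1{\bar P(\mathcal E_A)}-\log2\le\mathrm{KL}(Q_A\|\bar P)\le p\log(1/\delta)+Cd^2.$$

The right side is $(\frac14+o(1))d^2\log\log d$. Assignments that differ in more than $2\varepsilon_dN$ places have disjoint sets $\mathcal E_A$. A maximal collection with this separation is therefore the required one. ∎

## IV. Construction of Near Optimal Metrics and the Limiting Error

In high dimension a few points, called *hubs*, tend to be the nearest neighbors of many others [19]. We construct metrics for which the hubs are chosen in advance, and which nevertheless classify almost independently of one another.

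**Theorem 2** Assume the model of II and (1). Then

$$\hat\epsilon_H\to D(c)\ \text{ in probability},\qquad D(2c)-o_P(1)\le\hat\epsilon_L\le D(c)+o_P(1).$$

For $0<\theta<\frac12$, let $\tilde\eta$ be $\eta$ clipped to $[\theta,1-\theta]$. Define

$$f(u,y,\hat y)=\frac{\theta1_{y\ne\hat y}+(1-\theta)1_{y=\hat y}}{\tilde\eta(u)^y(1-\tilde\eta(u))^{1-y}}.$$

This function is used in both halves of the proof.

**Proof of the lower bounds** For either value of $\hat y$,

$$(12)\qquad E[f(U,Y,\hat y)\mid U]\le1.$$

Indeed, there is equality if $\theta\le\eta\le1-\theta$. If $\eta<\theta$, then $f=1$ for $\hat y=0$. For $\hat y=1$ the mean is increasing in $\eta$ and equals one at $\eta=\theta$. The case $\eta>1-\theta$ is symmetric.

Put $\lambda=\log((1-\theta)/\theta)$. By (2) and the law of large numbers, applied to the denominator of $f$, we have simultaneously for all predictions $\hat y_i$

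$$(13)\qquad\frac1N\sum_i\log f(U_i,Y_i,\hat y_i)=c_\theta+\lambda\Big(D_\theta-\frac1N\sum_i1_{Y_i\ne\hat y_i}\Big)+o_P(1).$$

We may assume $c<\infty$. Condition on the observations and fix an assignment $J$ in the collection of Theorem 1. Put $f_i=f(U_i,Y_i,Y_{J_i})$. For the H method, (12) gives $E\prod f_i\le1$.

For the L method, all cycles of the map $i\mapsto J_i$ have length two, because distances would decrease strictly around a longer cycle. Integrate out the labels of leaves one at a time, and apply the Cauchy–Schwarz inequality to each remaining cycle. By (12), this gives $E\prod f_i^{1/2}\le1$.

Markov's inequality and a union bound show that, throughout the collection, the left side of (13) is at most $c+o_P(1)$ for H and $2c+o_P(1)$ for L. Thus $\hat\epsilon_H\ge D_\theta-o_P(1)$ whenever $c_\theta\ge c$, and $\hat\epsilon_L\ge D_\theta-o_P(1)$ whenever $c_\theta\ge2c$. The lower bounds follow from the continuity of $D$. ∎

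**Proof of the upper bounds** If $c>0$, fix $\theta$ with $c_\theta<c$ and put $q=(\tilde\eta-\theta)/(1-2\theta)$. If $c=0$, put $q=1_{\eta>1/2}$. Fix $\varepsilon>0$. We may assume $a\le\frac15$. Write $m=d-k$.

[a] *Choice of hubs.* Choose distinct Lebesgue points $u_1,\dots,u_s$ of $\eta$ such that

$$E|q(U)-q(u_{t(U)})|\le\varepsilon,$$

where $t(u)$ is the index of the center nearest to $u$. For large $s$, independent draws from the law of $U$ have this property with positive probability [7, Lemma 5.4].

Reserve $\lfloor d^{1+a}\rfloor$ reference points. In the L method these are $o(N)$ test points, whose errors we ignore. Put $K=\lfloor d^{1+a/2}\rfloor$. For each $t$, select as hubs $K$ reserved points with $\|U_j-u_t\|\le1/\log d$, of which $\lfloor Kq(u_t)\rfloor$ have class 1.

This is possible with probability tending to one. Indeed $U$ has a positive continuous density, and each required class has positive posterior probability at $u_t$. The selection uses only the $(U_j,Y_j)$, so the $W_j$ remain independent and standard normal.

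With probability tending to one the hubs satisfy, uniformly,

$$(14)\qquad\|W_j\|^2=(1+o(1))m,\qquad W_j\cdot W_l=o(m)\ \ (j\ne l),\qquad\Big\|\sum_jW_jW_j^t\Big\|=O(K),$$

and their $W_j$ satisfy Lemma 1 in dimension $m$.

[b] *A family of matrices.* Put $\delta_1=(\log d)^{-1/2}\log\log d$. There is a nonrandom family $\mathcal B$ of symmetric $m\times m$ matrices with

$$\|B\|_F=1,\qquad\|\sqrt mB-I\|\le\tfrac1{10},\qquad\|B-B'\|_F\ge\delta_1\ \ (B\ne B'),$$

and $\log|\mathcal B|=(\frac14+o(1))d^2\log\log d$.

To see this, take $B=(I+Z)/\|I+Z\|_F$, with $Z$ uniform among the traceless symmetric matrices of Frobenius norm $\sqrt m/40$. The usual norm bound for a symmetric Gaussian matrix gives $\|Z\|\le3/40$ with probability tending to one. A Frobenius ball of radius $\delta_1$ has probability at most $(C\delta_1)^{m(m+1)/2-2}$. A maximal separated set is therefore large enough.

[c] *Favoring the hubs.* Put $\omega=\log^2d$ and

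$$\tilde B=B+\sum_{\text{hubs }j}\big(\operatorname{tr}B-\omega-W_j^tBW_j\big)\frac{W_jW_j^t}{\|W_j\|^4}.$$

Corrections of this form are familiar from ellipsoid fitting [20].

Fix $B$. By the Hanson–Wright inequality, with probability tending to one every bracket has absolute value at most $2\omega$. By (14) the sum, with or without any one term, then has operator norm $O(\omega K/d^2)\le d^{-0.8}$ and Frobenius norm at most $d^{-0.3}$. The sum without term $j$ is independent of $W_j$. A second use of Hanson–Wright gives, with probability tending to one, for all hubs

$$(15)\qquad\|\tilde B-B\|\le d^{-0.8},\qquad\big|\|BW_j\|-1\big|\le d^{-1/4},\qquad\big|W_j^t\tilde BW_j-\operatorname{tr}\tilde B+\omega\big|\le d^{-1/4}.$$

By Markov's inequality, with probability tending to one at least half of $\mathcal B$ satisfies (15). Discard the rest. From now on condition on the reserved $(U_j,Y_j)$ and on the hubs.

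The matrix $A_B=\operatorname{diag}(I_k,\tilde B)$ is positive definite. Let $g_B(x)$ be the class of the hub nearest to $x=(u,w)$ in this metric. Apart from a term not depending on $j$, the squared distance from $x$ to $X_j$ is

$$(16)\qquad\|u-U_j\|^2-2w^t\tilde BW_j+\big(W_j^t\tilde BW_j-\operatorname{tr}\tilde B\big).$$

[d] *Pairwise independence.* Fix $u$ with a unique nearest center, and let $w$ be standard normal. For the hubs of group $t$, (16) equals

$$\|u-u_t\|^2-\omega-2\zeta_j+O_P(1/\log d),\qquad\zeta_j=w\cdot BW_j/\|BW_j\|,$$

uniformly in $j$. Define $\zeta'_j$ in the same way from $B'\ne B$. We apply (d) to all these variables, at thresholds whose squares are $2\log K-\log\log K+O(1)$.

Variables from different hubs have correlation at most $\frac14$ in absolute value, by (14) and $\|mBB'-I\|\le0.21$. The same holds with $B'=B$. Since $\|BB'\|_F=O(d^{-1/2})$, (14) and the Cauchy–Schwarz inequality bound the sum of these absolute correlations by $O(K^2/\sqrt d)$. Their contribution to (d) is

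$$O(K^{2/5}d^{-1/2}\log K)=o(1).$$

For the pairs $\zeta_j,\zeta_j'$, apply Lemma 1 to $(B-B')/\|B-B'\|_F$. It shows that $\|(B-B')W_j\|\ge\delta_1/6$ for all but $80d+1$ hubs. Omitting these $o(K)$ hubs changes the threshold probabilities by $o(1)$. The remaining correlations lie in $[0,1-\delta_1^2/80]$ and contribute

$$O\big(\delta_1^{-1}K^{-\delta_1^2/160}\log K\big)=o(1).$$

Take the maximum of the $\zeta_j$, and of the $\zeta'_j$, over each group and class. It follows that these maxima have the same joint limit law as for independent variables. After a common centering and multiplication by $\sqrt{2\log K}$, a maximum over a fraction $\alpha$ of a group has limiting distribution function $\exp(-\alpha e^{-z})$.

Hence the nearest hub belongs to group $t(u)$ with probability tending to one, and $g_B,g_{B'}$ tend to independent Bernoulli variables of mean $q(u_{t(u)})$. All the bounds are uniform in $B\ne B'$.

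Integrating over $u$, the law of $(U,Y,g_B(X),g_{B'}(X))$ is within $2\varepsilon+o(1)$ in total variation of that of $(U,Y,\hat Y,\hat Y')$. Here $Y,\hat Y,\hat Y'$ are independent given $U$, and the last two are Bernoulli with mean $q(U)$.

[e] *Fitting the labels.* If $c=0$, any one $g_B$ has test error at most $\epsilon_*+2\varepsilon+o_P(1)$.

Let $c>0$. In this step constants may depend on $\theta$ but not on $\varepsilon$. The choice of $q$ gives $E[f(U,Y,\hat Y)\mid U,Y]=1$. Under the law tilted by $f$, the probability that $Y\ne\hat Y$ is $D_\theta$, and the mean of $\log f$ is $c_\theta$.

Let $F_B=\prod_if(U_i,Y_i,g_B(X_i))$, the product being over the unreserved test points. Let $Z$ be the sum of $F_B$ over those $B$ for which

$$\text{test error of }g_B\le D_\theta+C\varepsilon,\qquad F_B\le e^{(c_\theta+C\varepsilon)N}.$$

Since $\log f$ is bounded, step [d] and the law of large numbers under the tilted law give

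$$EZ\ge|\mathcal B|e^{-C\varepsilon N},\qquad EZ^2\le|\mathcal B|^2e^{C\varepsilon N}+|\mathcal B|e^{(c_\theta+C\varepsilon)N}.$$

Because $c_\theta<c$, we obtain $P(Z>0)\ge(EZ)^2/EZ^2\ge e^{-C\varepsilon N}$.

One test point changes the smallest test error of the $g_B$ by $O(1/N)$. As in [21], the bounded differences inequality now shows that this smallest error is at most $D_\theta+C\sqrt\varepsilon+o_P(1)$.

[f] *Restoring the other reference points.* Draw $\hat B$ with probability proportional to $d^{-n_B}$, where $n_B$ is the number of test errors of $g_B$. Since $\log|\mathcal B|=o(N\log d)$, its error rate is within $o_P(1)$ of the smallest.

Fix $B$, an unreserved test point $i$, and a reference point $j\ne i$ that is not a hub. Evaluate (16) at $x=X_i$. By Hanson–Wright, Gaussian tail bounds and (15), its value is above $-\omega/2$ for $j$ and below $-\omega/2$ for any given hub, except with probability $Ce^{-\omega/C}$.

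The probability of drawing any $B$ is at most $d^2$ times what it would be if points $i$ and $j$ were left out of $n_B$. The latter draw is independent of these two points. So the probability that $j$ is a nearest neighbor of $i$ under $A_{\hat B}$ is at most $Cd^2e^{-\omega/C}$. The sum over all $i,j$ tends to zero.

Thus, with probability tending to one, the full nearest neighbor rule for $A_{\hat B}$ agrees with $g_{\hat B}$ at every unreserved test point. Let $\varepsilon\to0$ and, when $c>0$, take the infimum of $D_\theta$ over $c_\theta<c$. This proves both upper bounds. ∎

For fair random labels, $D(c)$ is the root in $[0,\frac12]$ of $h(D)=(\log2-c)_+$. This gives the capacity $\frac14d^2\log_2\log d$ stated in I. It also shows that the constant $\frac14$ in Theorem 1 cannot be lowered.

## V. Consistency and an Application to Detection in White Noise

### A. Error of the Fitted Rule

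**Corollary** Assume the model of II and (1). Let $\hat A$ be a measurable choice of a metric without ties that attains $\hat\epsilon_H$. Let $\epsilon(\hat A)$ be the probability that the nearest neighbor rule with this metric and the $M$ reference points misclassifies a new observation.

(i) If $c=0$, then $\epsilon(\hat A)\to\epsilon_*$ in probability.

(ii) If $0<c<\infty$, $\epsilon_*>0$ and $P(\eta(U)=\frac12)=0$, then $\epsilon(\hat A)-\epsilon_*$ exceeds a positive constant with probability tending to one.

**Proof** Add $sN$ independent test points, where $s$ is a fixed integer. Almost surely $\hat A$ has no ties at these points. Theorem 1 covers the assignments of the enlarged sample, up to $o(N)$ places, by $e^{(c+o(1))N}$ of them. Condition on the reference sample and on the unordered enlarged test sample. The collection can then be fixed, and the original test points form a uniformly random subset of size $N$.

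For (i) take $s=1$. Hoeffding's inequality for sampling without replacement and a union bound show that every assignment has the same error rate on the two halves, up to $o_P(1)$. For $\hat A$ these rates are $\hat\epsilon_H$ and $\epsilon(\hat A)+o_P(1)$. Now apply Theorem 2.

For (ii) put $3\beta=\epsilon_*-D(c)>0$. By Theorem 2, with probability tending to one the fitted rule differs from the Bayes rule at $2\beta N$ or more of the original test points.

Suppose that the two rules differ on a set of probability at most $1/s$. Then, outside an event of vanishing probability, some member of the collection differs from the Bayes rule at no more than $3N$ points, of which at least $\beta N$ are original. For one member this has probability at most $2^{3N}s^{-\beta N}$. For large $s$ the union bound tends to zero.

So the two rules differ on a set of probability above $1/s$. The excess error is the integral of $|2\eta-1|$ over this set. It is bounded away from zero because $\eta\ne\frac12$ almost surely. ∎

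### B. Optical Detection

In the experiment of [1, V], one class is white Gaussian background. The other adds an independent bounded target image. Keep the target within a fixed block of pixels and let the array grow. This is an instance of the model of II. The posterior is analytic, nonconstant and strictly between zero and one, so the conditions on $\eta$ in (ii) hold.

Under (1) with finite $c$, the hold-out metric therefore gives a consistent detector exactly when $N/(d^2\log\log d)\to\infty$. For every $c$, and for both methods, the minimized error is at most $\epsilon_*+o_P(1)$, and here $\epsilon_*<\epsilon_\infty$. The minimized error thus cannot replace the estimate of $\epsilon_\infty$ in the stopping rule of [1]. When $c=0$ it is instead a consistent estimate of the Bayes error.

These statements are asymptotic, and $\log\log d$ grows too slowly for them to give numerical sample sizes for small arrays. They concern the exact minimum and supply no efficient way to compute it. For the L method the factor of two between the bounds remains open. It enters only through pairs of points that are each other's nearest neighbors.
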